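# Deeper Graph Attention is Not Better: A Sharp Threshold for Sign Attention at Every Depth in Dense Contextual Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2025) introduced a sign-based graph attention mechanism for the Contextual Stochastic Block Model (CSBM). They showed that stacking its layers, with well-chosen intensities, lowers the signal-to-noise ratio (SNR) needed for perfect node classification. We determine how far this approach can go when the average degree exceeds $\sqrt n$ by a polylogarithmic factor. Our main result is a lower bound that holds for *every depth and every choice of non-negative intensities*, even intensities chosen after seeing the true labels. It is matched, including the leading constant, by networks with at most *two layers*. It applies whenever two graph convolutions fall short by a polylogarithmic factor. As a consequence, at a fixed SNR, attention has a better threshold than graph convolution if and only if the SNR exceeds an explicit constant $\mu_*\in(1.18,1.19)$. With weak features, networks of any depth can need an SNR that is almost $\sqrt n$ times the statistical limit. The proof shows that such a network can revise its predictions in both directions only once. After that, an imbalance of order $n^{-1/2}$ in the input pushes every change in the same direction.

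## 1 Introduction

Graph Convolutional Networks (GCNs) average the features of neighboring nodes. Graph Attention Networks (GATs) let the features determine the averaging weights (Veličković et al., 2018). The CSBM (Deshpande et al., 2018) is the usual model for comparing the two, because the quality of the graph and that of the features can be varied separately.

Ma et al. (2025) study an attention mechanism that gives an edge the score $t$ when the features at its endpoints have the same sign, and $-t$ otherwise. From the moments of one layer, they argue that attention helps when *structure noise* exceeds *feature noise*. They then let the intensity $t$ vary across layers. For degree $\Theta(\log^2 n)$ and bounded structure noise, their Theorem 4 gives perfect node classification at SNR $\omega(\sqrt{\log n}/\sqrt[3]{n})$.

This leaves the limits of the architecture open. Their Theorem 4 uses one particular sequence of intensities. In the regime where they establish a benefit from attention, SNR $=\omega(\sqrt{\log n})$, the raw features already classify every node. Their Remark 3 sets aside the regime of large structure noise and smaller SNR, and their conclusion lists attention at every layer as an open direction. We therefore ask: **What is the best that this attention mechanism can achieve when its depth and all its intensities are unrestricted?**

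We answer this question on dense graphs. The main difficulty is that each layer is a discontinuous function of features that already depend on the graph, and the estimates must survive arbitrarily many such layers.

**Main Contributions**

- We describe the evolution of the predictions through any number of attention layers when structure noise is high. After the first layer that changes a prediction, all later changes favor the same class (Theorem 2).
- We find the sharp threshold for perfect node classification over all depths and intensities. Two layers attain it (Theorem 3).
- We compare it with the threshold of GCNs of any depth (Theorem 1). Attention gives no gain for SNR at most $\mu_*$, however large the structure noise is. Below the SNR at which the features alone suffice, it can at most double the tolerable structure noise (Corollary 1).
- We determine the smallest usable SNR up to logarithmic factors. It can exceed both $n^{-1/3}$ and the statistical limit $n^{-1/2}$ by a power of $n$ (Corollary 2).

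### 1.1 Related Works

Fountoulakis et al. (2023) prove positive and negative results for one attention layer in the CSBM, and Javaloy et al. (2023) interpolate between attention and convolution. The closest work is Ma et al. (2025), whose model and architecture we adopt. A follow-up (Ma et al., 2026) analyzes the effect of temperature and gating on the SNR at one node. Wei et al. (2022) show that non-linear propagation gives a substantial gain only when features are very informative, which agrees in spirit with Corollary 1. Laha et al. (2026) prove lower bounds at every finite depth for networks *without* attention, in a geometric regression model. We know of no earlier sharp threshold that covers attention networks of all depths.

Wu et al. (2023a) describe the competition between denoising and mixing in deep GCNs. Wu et al. (2023b) show that attention networks over-smooth as the depth tends to infinity, which does not exclude success at an intermediate depth. Wang et al. (2024) and Chen et al. (2026) remove the top eigenvector from the convolution and obtain linear separability at SNR $O(\sqrt{\log n/n})$. Our lower bound shows that sign attention with non-negative intensities cannot replace this correction.

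Two ideas come from neighboring fields. In majority dynamics, a random initial imbalance of order $n^{-1/2}$ takes over a random graph of degree $\gg\sqrt n$ (Benjamini et al., 2016; Fountoulakis, Kang and Makai, 2020; see Goel and Sah, 2026, for sparser graphs). The same effect drives Theorem 2, although here the states are real and the intensities can delay the takeover indefinitely. The balance between two types of error in Theorem 3 is familiar from community detection with one noisy bit of side information per node (Saad and Nosratinia, 2018).

## 2 Preliminaries and Problem Setup

**Notations:** For $v\in\mathbb R^n$, let $\bar v$ be the average of its entries and let $v_\pm=\max(\pm v,0)$. Identities, inequalities and error terms for vectors hold entrywise and uniformly, with scalars read as constant vectors. We write $f=\tilde O(g)$ if $|f|\le g(\log n)^C$ for all large $n$, where $C$ is an absolute constant. No asymptotic notation hides a dependence on the depth or the intensities. "W.h.p." means with probability $1-o(1)$.

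### 2.1 Contextual Stochastic Block Model (CSBM)

The labels $y_1,\dots,y_n$ are independent and uniform in $\{\pm1\}$. Given the labels, distinct nodes are joined independently, with probability $p$ if their labels agree and $q$ otherwise. The features $X_i\sim N(\mu y_i,1)$ are conditionally independent of each other and of the graph. Unit variance is no restriction, since the networks below commute with positive scaling.

Let $A$ be the adjacency matrix, let $d_i$ be the degree of node $i$, and put $P_{ij}=A_{ij}/d_i$. Let $s_i=\operatorname{sgn}(X_i)$.

### 2.2 Graph Convolution and Sign Attention

A *schedule* is a finite sequence of intensities $t_1,\dots,t_L\ge0$. Both $L$ and the intensities may depend on $n,p,q,\mu$. Put $\tau_l=\tanh t_l$. The GAT starts from $X^0=X$ and computes

$$
X^{l}_i=\frac{\sum_jA_{ij}e^{t_l\sigma_i\sigma_j}X^{l-1}_j}{\sum_jA_{ij}e^{t_l\sigma_i\sigma_j}}
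=\frac{(PX^{l-1})_i+\tau_l\sigma_i(P|X^{l-1}|)_i}{1+\tau_l\sigma_i(P\sigma)_i},
\qquad \sigma=\operatorname{sgn}(X^{l-1}). \tag{1}
$$

Its output is $\operatorname{sgn}(X^L)$. This is the network of Ma et al. (2025). The all-zero schedule is the GCN $X^L=P^LX$.

A feature equal to zero may be assigned either sign, and our results hold for every such choice. For a fixed schedule, zeros occur with probability zero: given the graph, each $X_i^l$ is one of finitely many non-zero linear forms in $X$.

### 2.3 Perfect Node Classification

**Definition 1.** A schedule is *correct* on a sample if $\operatorname{sgn}(X^L)=y$. It achieves *perfect node classification* if it is correct w.h.p.

## 3 Main Results

We first treat graph convolution (Section 3.1). We then describe what deep attention networks do (Section 3.2), derive their threshold (Section 3.3), and compare the two (Section 3.4).

As in Ma et al. (2025), $\mathrm{SNR}=\mu$ and $\mathcal S_{\rm noise}=(p+q)/(p-q)$. Define

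$$
d=\frac{n(p+q)}2,\qquad \lambda=\frac1{\mathcal S_{\rm noise}},\qquad \chi^2=\frac{p(1-p)+q(1-q)}{p+q},\qquad
\gamma=\frac{\lambda^2d}{2\chi^2\log n},\qquad c=\frac{\mu^2}{2\log n}.
$$

Thus $\gamma$ measures the strength of the graph and $c$ that of the features. The correlations of a label with its raw feature and with the sign of that feature are

$$
\nu_{\rm raw}=\frac{\mu}{\sqrt{1+\mu^2}},\qquad \nu_{\rm sgn}=\operatorname{erf}(\mu/\sqrt2).
$$

Let $\nu=\max(\nu_{\rm raw},\nu_{\rm sgn})$, and note that $\nu\le\min(1,\mu)\le\sqrt2\,\nu_{\rm raw}$.

Throughout, $\varepsilon_0,\varepsilon>0$ are arbitrary constants and $C_0$ is a sufficiently large absolute constant.

**Assumption 1.** $0<q<p\le1-\varepsilon_0$, $\ d\ge\sqrt n(\log n)^{C_0}$, and $n^{-1/2}\le\mu\le(1-\varepsilon_0)\sqrt{2\log n}$.

**Assumption 2** (high structure noise). $\lambda^2\mu\sqrt n\le(\log n)^{-C_0}$.

**Remark 1.** The range of $\mu$ in Assumption 1 is the non-trivial one. If $\mu\le n^{-1/2}$, then even a classifier that knows the partition confuses the two classes with probability bounded away from zero. If $\mu\ge(1+\varepsilon_0)\sqrt{2\log n}$, then $s=y$ w.h.p., and the graph is not needed.

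### 3.1 When Is Graph Convolution Enough?

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *If $\nu_{\rm raw}\sqrt\gamma\ge1+\varepsilon$, or if $\lambda^2\mu\sqrt n\ge(\log n)^{C_0}$, then a GCN with one or two layers achieves perfect node classification.*
2. *If Assumption 2 holds and $\nu_{\rm raw}\sqrt\gamma\le1-\varepsilon$, then w.h.p. no GCN of any depth is correct.*

Up to a polylogarithmic factor, Assumption 2 therefore covers all the parameters at which attention could be needed.

### 3.2 What Can Many Attention Layers Do?

If $\nu\sqrt\gamma>3$, one convolution succeeds by Theorem 1. So we consider the case

$$
\nu\sqrt\gamma\le3. \tag{2}
$$

Put $v^{\rm raw}=X/\sqrt{1+\mu^2}$ and $v^{\rm sgn}=s$. The *field* of a vector $v$ is its centered and rescaled neighborhood average,

$$
V=\sqrt d\,(Pv-\bar v).
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 and Eqn. (2) hold. To each schedule one can attach a non-random number $K\ge0$ such that w.h.p. the following holds, simultaneously for all schedules for which $M=\bar X+K\bar s$ satisfies $|M|\ge1/(\sqrt n\log n)$.*

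*If $T$ is the first layer with $\operatorname{sgn}(X^T)\ne s$, then:*

1. *$X^T=M+rV+hs+o(|M|)$ for some $r,h\ge0$ and some $V\in\{V^{\rm raw},V^{\rm sgn}\}$.*
2. *A node that has the sign of $M$ after a layer $l\ge T$ keeps that sign through all later layers.*

The mechanism is as follows. Under (2), every neighborhood is initially almost balanced. A layer can then change a sign only by nearly cancelling the positive features against the negative ones, which shrinks all features to size $\tilde O(d^{-1/2})$. The global offset $M\approx n^{-1/2}$ does not shrink. After one more averaging step, it dominates both the noise, of size $\tilde O(1/d)$, and the class signal, of size $\lambda^2\mu$.

### 3.3 Perfect Node Classification at Every Depth

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

1. *If $2\nu\sqrt\gamma\ge1+\sqrt{1-c}+\varepsilon$, then a GAT with at most two layers achieves perfect node classification.*
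2. *If $2\nu\sqrt\gamma\le1+\sqrt{1-c}-\varepsilon$, then*

$$
\sup_{L\ge1}\ \sup_{t_1,\dots,t_L\ge0}\mathbb P(\text{the schedule is correct})=o(1),
\qquad
\mathbb P(\text{some schedule is correct})\le\tfrac12+o(1).
$$

The second inequality rules out every method of training the depth and the intensities, including one that sees all the labels.

The optimal network is explicit. If $\nu_{\rm raw}\ge\nu_{\rm sgn}$, it is a single layer of intensity $O(\sqrt{\log n/d})$. Otherwise, a layer of this kind is preceded by one layer of intensity $1$, which in effect replaces each feature by its sign.

### 3.4 When Does Graph Attention Help?

Under Assumptions 1 and 2, Theorems 1 and 3 give the critical values of $\gamma$, optimized over all depths:

$$
\gamma_{\rm GCN}=\frac1{\nu_{\rm raw}^2},\qquad
\gamma_{\rm GAT}=\left(\frac{1+\sqrt{1-c}}{2\nu}\right)^2 .
$$

Assumption 2 holds automatically within a constant factor of these values once $d\min(1,\mu)\ge\sqrt n(\log n)^{C_0+2}$.

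**Corollary 1.** *The equation $\operatorname{erf}(\mu/\sqrt2)=\mu/\sqrt{1+\mu^2}$ has exactly one positive root $\mu_*$, and $1.18<\mu_*<1.19$. The two thresholds compare as follows.*

| SNR | Limit of $\gamma_{\rm GAT}/\gamma_{\rm GCN}$ |
|---|---|
| $\mu\le\mu_*$, including $\mu\to0$ | $1$ |
| fixed $\mu>\mu_*$ | $\nu_{\rm raw}^2/\nu_{\rm sgn}^2\in[1/2,1)$ |
| $1\ll\mu\ll\sqrt{\log n}$ | $1$ |
| $\mu=\sqrt{2c\log n}$, fixed $c\in(0,1)$ | $(1+\sqrt{1-c})^2/4\in(1/4,1)$ |

**Corollary 2.** *Suppose Assumption 1 holds and $\mu\le1$. Put*

$$
\mu_0=\min\left\{\frac{\mathcal S_{\rm noise}}{\sqrt d},\ \frac{\mathcal S^2_{\rm noise}}{\sqrt n}\right\}.
$$

*If $\mu\ge\mu_0(\log n)^{C_0}$, a GCN with at most two layers achieves perfect node classification. If $\mu\le\mu_0(\log n)^{-C_0}$, no schedule of any depth does.*

#### 3.4.1 Discussions

**Large structure noise does not by itself make attention useful.** At $\mu=1$, the threshold lies at $\mathcal S_{\rm noise}\asymp\sqrt{d/\log n}$, far above the feature noise $1/\mu$. Yet $\gamma_{\rm GAT}\sim\gamma_{\rm GCN}=2$. At $\mu=2$ there is a gain: $\gamma_{\rm GAT}\approx1.10$ while $\gamma_{\rm GCN}=1.25$.

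**Depth does not close the gap to other methods.** For classes of equal size, the graph alone determines the partition when $\gamma\ge1+\varepsilon$ (Mossel et al., 2016). At every fixed SNR, $\gamma_{\rm GAT}$ stays strictly above $1$.

With weak features the gap is polynomial. Take $d\asymp n$ and $\mathcal S_{\rm noise}=n^\beta$ with $0<\beta<1/2$. Sign attention needs SNR $n^{\beta-1/2+o(1)}$, whereas corrected convolutions separate equal-sized classes at SNR $O(\sqrt{\log n/n})$ (Wang et al., 2024). In particular, the $n^{-1/3}$ guarantee of Ma et al. cannot be extended to these graphs for any $\beta>1/6$.

## 4 Conclusion

On dense CSBMs with high structure noise, the perfect classification threshold of sign attention is attained by two layers. Further layers and trained intensities do not improve it.

Our results have three limitations. They leave open the polylogarithmic window between Assumption 2 and Theorem 1(1). They require degree above $\sqrt n$, so they do not cover the degree $\Theta(\log^2n)$ of Theorem 4 of Ma et al., where many rounds of averaging are useful. Finally, they concern the architecture (1), and make no claim about networks with negative intensities, biases or normalization layers.

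## A Outline of Appendices

Appendix B states four lemmas. The first two are probabilistic and do not involve the network. The other two are deterministic and hold at every depth. Appendices C, D and E prove Theorems 1, 2 and 3. Appendix F proves the corollaries, and Appendix G proves the lemmas.

## B Preliminaries for Proofs

Assumption 1 is in force throughout. Put

$$
R=\chi\sqrt{2\log n},\qquad z=\mathbb E|X_1|\asymp\sqrt{1+\mu^2},\qquad
\Delta_0=\frac1d+\frac\lambda{\sqrt n},\qquad \Delta=\Delta_0+\lambda^2\mu .
$$

Then $\lambda\sqrt d=\sqrt\gamma R$ and $\varepsilon_0\le\chi^2\le1$.

Since $\mu\sqrt n\ge1$, Assumption 2 gives $\lambda^2\le(\log n)^{-C_0}$, and hence $\sqrt n\Delta\le3(\log n)^{-C_0/2}$. Only finitely many exponents are hidden in the $\tilde O$ terms below, and none depends on $C_0$. We choose $C_0$ last, so that under Assumption 2

$$
\tilde O(\sqrt n\,\Delta)=o(1)\quad\text{at every occurrence.} \tag{3}
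$$

### B.1 Neighborhood statistics

Besides $v^{\rm raw}$ and $v^{\rm sgn}$, we use $v^{\rm abs}=(|X|-z)/\sqrt{\operatorname{Var}|X_1|}$, where $\operatorname{Var}|X_1|\asymp1$. For each of these three vectors $v$, let $V$ be its field and let $\nu_v=\mathbb E[y_1v_1]$. Thus $\nu_v$ is $\nu_{\rm raw}$, $\nu_{\rm sgn}$ or $0$. Also put

$$
U_i=\frac{d_i}{d}V_i=\frac1{\sqrt d}\sum_jA_{ij}(v_j-\bar v).
$$

**Lemma 1** (one hop). *W.h.p. the following hold for all three vectors $v$.*

1. *$d_i=d(1+\tilde O(d^{-1/2}))$, every entry of $P^3$ is at most $10/n$, and $|\bar v|\le n^{-1/2}(\log n)^{1/4}$.*
2. *For $y',s'\in\{\pm1\}$, let $I=\{i:y_i=y',\,s_i=s'\}$. Put $\xi=1$ if $s'=y'$, and $\xi=1-c$ otherwise. Then $I\neq\emptyset$ and*

$$
\min_{i\in I}y_iU_i=\big(\nu_v\sqrt\gamma-\sqrt\xi+o(1)\big)R,\qquad
\max_{i\in I}y_iU_i=\big(\nu_v\sqrt\gamma+\sqrt\xi+o(1)\big)R .
$$

In particular, $\sqrt d\,\bar v=o(R)$. Under (2), we have $V=\tilde O(1)$ and $V-U=\tilde O(d^{-1/2})$, so part 2 also holds with $V$ in place of $U$. Moreover, under (2),

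$$
\lambda\mu,\quad PX,\quad Ps,\quad P|X|-z\quad\text{are all }\tilde O(d^{-1/2}). \tag{4}
$$

Let $(y_*,s_*)$ have the law of $(y_1,s_1)$. Put $V_*=\lambda\sqrt d\,\nu_vy_*+\chi Z$, where $Z$ is an independent standard Gaussian variable. The pairs $(s_*,V_*)$ and $(-s_*,-V_*)$ have the same law.

**Lemma 2** (two hops). *Suppose (2) holds. W.h.p., for all three vectors $v$, all nodes $k$, both signs $s'$ and all $x\in\mathbb R$,*

$$
\big(P\mathbf 1\{s=s',V\le x\}\big)_k=\mathbb P(s_*=s',V_*\le x)+\tilde O(\sqrt d\,\Delta). \tag{5}
$$

*Let $P_\pm$ denote averaging over the neighbors $j$ with $s_j=\pm1$. Then also*

$$
P_\pm Pv=\bar v\pm\lambda\nu_v\nu_{\rm sgn}+\tilde O(\Delta), \tag{6}
$$

$$
P^2X=\bar X+\lambda^2\mu\,y+\tilde O(\Delta_0). \tag{7}
$$

### B.2 Deterministic estimates

Let $Y$ be a feature vector with sign vector $\sigma$, and suppose that every node has neighbors of both signs. Define $P_\pm$ with respect to $\sigma$, and put

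$$
g(\tau,u)=\frac{\tau+u}{1+\tau u},\qquad g^\tau_i=g\big(\tau\sigma_i,(P\sigma)_i\big)\in[-1,1].
$$

In a layer with $\tanh t=\tau$, node $i$ gives total weight $(1\pm g_i^\tau)/2$ to its neighbors of sign $\pm1$. The output of that layer is therefore

$$
Y'=\frac{1+g^\tau}2\,P_+Y+\frac{1-g^\tau}2\,P_-Y. \tag{8}
$$

**Lemma 3** (unchanged signs). *Suppose $|P_\pm Y-(b_0\pm a_0)|\le e$, where $a_0\ge0$. Suppose that for every $\tau\in[0,1)$ there are numbers $G_\pm(\tau)$ with*

$$
|P_\pm g^\tau-G_\pm(\tau)|\le\zeta(1-\tau),\qquad 0\le G_+(\tau)-G_-(\tau)\le1+\tau .
$$

*Apply any schedule to $Y$. Starting from $(a_0,b_0)$, update at each layer by*

$$
a'=a\,\frac{G_+(\tau)-G_-(\tau)}2,\qquad b'=b+a\,\frac{G_+(\tau)+G_-(\tau)}2 .
$$

*Then the output of each layer is within $e+2\zeta a_0$ of $b+ag^\tau$, up to and including the first layer that changes a sign.*

**Lemma 4** (lock-in). *There is an absolute constant $\varepsilon_1>0$ with the following property. Suppose every entry of $P^3$ is at most $10/n$. Let $Y$ be a feature vector whose set of positive nodes is $S_0$. Suppose that, for some $\alpha,\beta>0$ and $\delta\in(0,1]$,*

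$$
P\mathbf 1_{S_0}\ge\tfrac13,\qquad P\mathbf 1_{S_0^c}\le\delta,\qquad PY_+\ge\alpha,\qquad Y\ge-\beta,\qquad \beta\delta\le\varepsilon_1\alpha .
$$

*Then, under any schedule applied to $Y$, no layer turns a positive node negative.*

## C Proof of Theorem 1

The sign of $(PX)_i$ is that of $U_i^{\rm raw}+(d_i/d)\sqrt d\,\bar v^{\rm raw}=U^{\rm raw}_i+o(R)$. By Lemma 1, one convolution is correct w.h.p. if $\nu_{\rm raw}\sqrt\gamma\ge1+\varepsilon$, and incorrect w.h.p. if $\nu_{\rm raw}\sqrt\gamma\le1-\varepsilon$.

For the remaining claims we may assume $\nu_{\rm raw}\sqrt\gamma\le2$, so that (2) and (7) hold. Both $\bar X$ and $\Delta_0$ are $\tilde O(n^{-1/2})$. If $\lambda^2\mu\sqrt n\ge(\log n)^{C_0}$, then (7) gives $\operatorname{sgn}(P^2X)=y$.

Under Assumption 2, Eqn. (7) reads $P^2X=\bar X+\tilde O(\Delta)$. Given the labels, $\bar X$ is Gaussian with variance $1/n$, so $|\bar X|\ge1/(\sqrt n\log n)$ w.h.p. By (3), all entries of $P^2X$ have the same sign. The same then holds for $P^LX$ for every $L\ge2$. ∎

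## D Proof of Theorem 2

We work on the events of Lemmas 1 and 2. These events do not involve the schedule, and the rest of the argument is deterministic. Write $u=Ps$ and $\kappa=\lambda\nu_{\rm sgn}^2$. Both are $\tilde O(d^{-1/2})$ by (4).

### D.1 Before the first change of sign

Expanding (1) and using (4),

$$
X^1=PX+\tau_1s\,P|X|-\tau_1^2z\,u+\tilde O(1/d). \tag{9}
$$

Apply (6) to each of the three vectors. This gives $P_\pm X^1=b_1\pm a_1+\tilde O(\Delta)$, where

$$
b_1=\bar X-\tau_1^2z\bar s,\qquad
a_1=\tau_1\overline{|X|}+\lambda\mu\nu_{\rm sgn}-\tau_1^2z\kappa=\tau_1z+\tilde O(d^{-1/2}).
$$

Since $\overline{|X|}\ge z\kappa$, we have $a_1\ge0$.

For the sign vector $s$,

$$
g_i^\tau=\tau s_i+\frac{(1-\tau^2)u_i}{1+\tau s_iu_i}=\tau s_i+(1-\tau^2)\big(u_i+\tilde O(1/d)\big). \tag{10}
$$

By (6), the conditions of Lemma 3 on $g^\tau$ hold with $\zeta=\tilde O(\Delta)$ and $G_\pm(\tau)=\pm\tau+(1-\tau^2)(\bar s\pm\kappa)$. For all $2\le l\le L$, define

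$$
a_l=a_{l-1}\big(\tau_l+(1-\tau_l^2)\kappa\big),\qquad b_l=b_{l-1}+a_{l-1}(1-\tau_l^2)\bar s .
$$

Set $T=\infty$ if no sign ever changes. Lemma 3 gives

$$
X^l=b_{l-1}+a_{l-1}g^{\tau_l}+\tilde O(\Delta)\qquad\text{for }2\le l\le\min(T,L). \tag{11}
$$

We now identify $K$. Put $m_l=b_l+a_l\bar s$. Then

$$
m_1=\bar X+z\tau_1(1-\tau_1)\bar s+\tilde O(1/d),\qquad m_l-m_{l-1}=a_{l-1}k_l\,\bar s,
$$

where $k_l=\tau_l(1-\tau_l)+(1-\tau_l^2)\kappa$. Since $k_l\le2(1-\tau_l)$ and $a_{l-1}-a_l\ge a_{l-1}(1-\tau_l)/2$,

$$
0\le a_{l-1}k_l\le\min\{a_l,\ 4(a_{l-1}-a_l)\}. \tag{12}
$$

Let $\hat a_l$ satisfy the same recursion as $a_l$, starting from the non-random value $\hat a_1=\tau_1z$. Define

$$
K=z\tau_1(1-\tau_1)+\sum_{l=2}^L\hat a_{l-1}k_l .
$$

Inequality (12) holds for any non-negative starting value. So $0\le K\le5\tau_1z$, and the sum $\sum_la_{l-1}k_l$ is linear in $a_1$ with coefficient at most $4$. As $\bar s=\tilde O(n^{-1/2})$, it follows that $m_L=M+\tilde O(1/d)$. Summing (12) over the layers after $l$ gives

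$$
m_l=M+\tilde O\big(1/d+a_l/\sqrt n\big)\qquad(1\le l\le L). \tag{13}
$$

In particular, $M$ and all the $b_l$ are $\tilde O(n^{-1/2})$.

### D.2 The first change of sign

Suppose $T\le L$, so that $s_iX_i^T\le0$ for some node $i$.

If $T=1$, then (9) and (4) force $\tau_1=\tilde O(d^{-1/2})$. Hence $K=\tilde O(d^{-1/2})$ and $M=\bar X+\tilde O(1/d)$. Eqn. (9) becomes

$$
X^1=M+\sqrt{(1+\mu^2)/d}\;V^{\rm raw}+\tau_1z\,s+\tilde O(1/d).
$$

If $T\ge2$, write $a=a_{T-1}$ and $\tau=\tau_T$. Eqns. (10) and (11) force $a\tau=\tilde O(d^{-1/2})$, and hence $a_T=\tilde O(d^{-1/2})$. By (12) and (13), $m_{T-1}=M+\tilde O(1/d)$. Also, for every node $j$,

$$
a\,(g^\tau_j-\tau s_j-u_j)=-a\tau u_j\frac{\tau+s_ju_j}{1+\tau s_ju_j}=\tilde O(1/d).
$$

So (11) becomes $X^T=M+(a/\sqrt d)V^{\rm sgn}+a\tau s+\tilde O(\Delta)$.

In both cases,

$$
X^T=M+rV+hs+\tilde O(\Delta),\qquad r,h\ge0,\qquad r=\tilde O(d^{-1/2}). \tag{14}
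$$

By (3) and the hypothesis on $|M|$, the error is $o(|M|)$. This proves part 1.

### D.3 After the first change of sign

By the symmetry $(X,y)\mapsto(-X,-y)$, we may assume $M>0$. Since a sign changes at layer $T$, Eqn. (14) gives $h\le r\|V\|_\infty+2M$.

**Case 1: $r\|V\|_\infty\le M/\log n$.** Here $X^T=M+hs+o(M)$, so every node with $s_i=1$ has $X_i^T\ge M/2$. The node that changes sign must have $s_i=-1$. Therefore $M-h\ge-o(M)$, and so $X^T\ge-o(M)$ at every node. By (4), the nodes with $s_i=1$ make up at least a third of each neighborhood. Lemma 4 applies to $X^T$ with $\alpha=M/6$, $\beta=o(M)$ and $\delta=1$.

**Estimates for the remaining cases.** Outside Case 1, we have $M=\tilde O(r)$, $h=\tilde O(r)$ and $1/r=\tilde O(\sqrt n)$. In particular, $\|X^T\|_\infty\le r(\log n)^B$ for an absolute constant $B$.

Treat $M,r,h$ as constants and put $X_*=M+rV_*+hs_*$. This variable is symmetric about $M$ and has density $O(1/r)$. Eqn. (5) is uniform in $x$, and $\sqrt d=\tilde O(1/r)$. So (5) and (14) give, uniformly in $x$,

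$$
P\mathbf 1\{X^T\le x\}=\mathbb P(X_*\le x)+\tilde O(\Delta/r). \tag{15}
$$

The same holds with strict inequalities, so ties do not matter. Note that $\Delta/r=\tilde O(\sqrt n\Delta)$.

Integrate (15) over an interval of length $\tilde O(r)$ that contains all entries of $X^T$ and outside which the Gaussian tails of $X_*$ are negligible. This gives

$$
PX^T_\pm=\mathbb E(X_*)_\pm+\tilde O(\Delta). \tag{16}
$$

Let $\delta_*=\mathbb P(X_*<0)$. By symmetry and the density bound,

$$
0\le\tfrac12-\delta_*=O(M/r). \tag{17}
$$

By (15), at least a third of each neighborhood is positive after layer $T$.

**Case 2: Case 1 fails and $\delta_*\le(\log n)^{-B-1}$.** By (17), $r=O(M)$. By (16), $PX^T_+\ge M-\tilde O(\Delta)\ge M/2$. Take

$$
\alpha=M/2,\qquad\beta=r(\log n)^B,\qquad\delta=2(\log n)^{-B-1}.
$$

By (15) and (3), at most a fraction $\delta$ of each neighborhood is negative. Since $\beta\delta=o(M)$, Lemma 4 applies to $X^T$.

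**Case 3: Case 1 fails and $\delta_*>(\log n)^{-B-1}$.** Let $\sigma=\operatorname{sgn}(X^T)$, and define $P_\pm$ and $g^\tau$ with respect to $\sigma$. Put $u_*=1-2\delta_*$. Then $u_*\ge0$ and $1/(1-u_*)=\tilde O(1)$.

Define $a,b$ by $b\pm a=\mathbb E[X_*\mid\pm X_*>0]$. Then $0\le a=\tilde O(r)$ and $b+au_*=\mathbb EX_*=M$. By (15) and (16), every node has neighbors of both signs, and

$$
P\sigma=u_*+\tilde O(\Delta/r),\qquad P_\pm X^T=b\pm a+\tilde O(\Delta).
$$

We have $|\partial_ug(\pm\tau,u)|\le2(1-\tau)/(1-|u|)^2$. Hence $|g_i^\tau-g(\tau\sigma_i,u_*)|\le\zeta(1-\tau)$ with $\zeta=\tilde O(\Delta/r)$. Take $G_\pm(\tau)=g(\pm\tau,u_*)$, for which

$$
\frac{G_+-G_-}2=\frac{\tau(1-u_*^2)}{1-\tau^2u_*^2}\in[0,\tau],\qquad
\frac{G_++G_-}2=\frac{u_*(1-\tau^2)}{1-\tau^2u_*^2}.
$$

Lemma 3 applies to $X^T$. Up to and including the next change of sign, each layer outputs

$$
b'+a'\sigma+\tilde O(\Delta), \tag{18}
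$$

where $(a',b')$ is the pair after the update for that layer. Each update satisfies

$$
(b'+a'u_*)-(b+au_*)=\frac{a\,u_*(1-u_*^2)\,\tau(1-\tau)}{1-\tau^2u_*^2}\ge0 .
$$

Thus $b'+a'\ge b'+a'u_*\ge M$ at each of these layers, and every node with $\sigma_i=1$ has a feature of at least $M/2$.

If no further sign changes, we are done. Otherwise, the next change turns a negative node positive. By (18), at that layer $b'-a'\ge-\tilde O(\Delta)$, so all features are at least $-\tilde O(\Delta)=-o(M)$. Lemma 4 applies to this vector with $\alpha=M/6$, $\beta=o(M)$ and $\delta=1$.

In all three cases, no layer after $T$ turns a positive node negative. This proves part 2. ∎

## E Proof of Theorem 3

### E.1 Two layers suffice

By Theorem 1, we may assume (2). Choose $v\in\{v^{\rm raw},v^{\rm sgn}\}$ with $\nu_v=\nu$, and put $\theta=(1-\sqrt{1-c})/2$. Apply Lemma 1 separately to the nodes with $s_i=y_i$ and to those with $s_i\ne y_i$. In both cases,

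$$
y_i(V_i+\theta Rs_i)\ge\Big(\nu\sqrt\gamma-\frac{1+\sqrt{1-c}}2-o(1)\Big)R\ge\frac\varepsilon3R .
$$

It is therefore enough to output a positive multiple of $V+\theta Rs+o(R)$.

If $v=v^{\rm raw}$, use one layer with $\tau_1=\theta R\sqrt{1+\mu^2}/(z\sqrt d)$. By (9),

$$
X^1=\sqrt{(1+\mu^2)/d}\,\big(V+\theta Rs+o(R)\big).
$$

If $v=v^{\rm sgn}$, use two layers with $t_1=1$ and $\tau_2=\theta R/\sqrt d$. By (9), the first layer changes no sign. We have $a_1\asymp z$, and Lemma 1 gives $\sqrt d\,b_1/a_1=o(R)$. By (10), (11) and (3),

$$
X^2=\frac{a_1}{\sqrt d}\big(V+\theta Rs+o(R)\big).
$$

### E.2 No depth does better

The hypothesis of part 2 implies (2). Work on the events of Lemma 1 and Theorem 2. We claim that every schedule with $|M|\ge1/(\sqrt n\log n)$ is incorrect. By symmetry, assume $M>0$.

If no sign ever changes, the output is $s$, which differs from $y$ by Lemma 1.

Otherwise, take $T,r,h,V$ from Theorem 2. Among the nodes with label $-1$, let $i$ maximize $V$ subject to $s_i=1$, and let $j$ maximize $V$ subject to $s_j=-1$. By Lemma 1 and $\nu_v\le\nu$,

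$$
V_i+V_j=\big(\sqrt{1-c}+1-2\nu_v\sqrt\gamma+o(1)\big)R>0 .
$$

The terms $hs_i$ and $hs_j$ cancel, so

$$
X_i^T+X_j^T=2M+r(V_i+V_j)+o(M)>0 .
$$

One of these two nodes is positive after layer $T$. By Theorem 2(2), it is positive at the output, although its label is $-1$. This proves the claim.

For a fixed schedule, $M$ is the average of the independent symmetric variables $X_k+Ks_k=s_k(|X_k|+K)$. They have variance at least $1$. After normalization to unit variance, their third absolute moments are bounded uniformly in $K\ge0$ and $\mu$. The Berry–Esseen theorem gives

$$
\mathbb P\big(|M|<1/(\sqrt n\log n)\big)=O(1/\log n),
$$

uniformly over schedules. This proves the first inequality.

For the second, note that $X_1$ and $s_1$ are centered and positively correlated. Apply the bivariate central limit theorem along subsequences on which their correlation converges. It shows that, with probability at least $1/2-o(1)$, we have both $\bar X\bar s\ge0$ and $|\bar X|\ge1/(\sqrt n\log n)$. On this event, $|\bar X+K\bar s|\ge|\bar X|$ for every $K\ge0$. The claim then applies to all schedules at once. ∎

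## F Proofs of Corollaries 1 and 2

**Corollary 1.** Let $f(\mu)=\nu_{\rm sgn}-\nu_{\rm raw}$, so that $f(0)=f(\infty)=0$. The derivative

$$
f'(\mu)=\sqrt{2/\pi}\,e^{-\mu^2/2}-(1+\mu^2)^{-3/2}
$$

has the sign of $\psi(\mu^2)$, where $\psi(x)=\log(2/\pi)-x+3\log(1+x)$. The function $\psi$ is strictly concave, with $\psi(0)<0<\psi(2)$ and $\psi(\infty)=-\infty$. So $f$ decreases, then increases, and then decreases to $0$. It has exactly one positive zero, and is negative before it and positive after it. Direct evaluation gives $f(1.18)<0<f(1.19)$.

The table follows from the formulas for the two thresholds. Here we use that $c\to0$ when $\mu=o(\sqrt{\log n})$, and that $\nu_{\rm raw},\nu_{\rm sgn}\to1$ when $\mu\to\infty$. ∎

**Corollary 2.** If $\mu\ge\mu_0(\log n)^{C_0}$, one of the two conditions of Theorem 1(1) holds. If $\mu\le\mu_0(\log n)^{-C_0}$, then Assumption 2 holds and $\nu\sqrt\gamma=o(1)$, so Theorem 3(2) applies. ∎

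## G Proofs of Lemmas

Besides the inequalities of Chebyshev, Chernoff and Bernstein, we use the following results. In the first two, $\Sigma$ is a sum of independent centered variables, each at most $b$ in absolute value, with total variance $1$.

- **Berry–Esseen** (Petrov, 1975, Chapter V). The distribution function of $\Sigma$ is within $O(b)$ of the standard Gaussian one.
- **Kolmogorov's exponential bounds** (Petrov, 1975, Chapter X). If $x\to\infty$ and $xb\to0$, then $\mathbb P(\Sigma>x)=\exp(-(1+o(1))x^2/2)$.
- **Read-two bound** (Gavinsky et al., 2015, Theorem 1.1). Consider $N$ indicators that are functions of independent variables, where each variable affects at most two indicators. Their average differs from its mean by at least $x$ with probability at most $2e^{-Nx^2}$.

### G.1 Proof of Lemma 1

The entries of $v$ have bounded fourth moments. So w.h.p. the averages of $v_j,\ y_j,\ y_jv_j,\ v_j^2,\ y_jv_j^2$ are within $n^{-1/2}(\log n)^{1/4}$ of their means $0,0,\nu_v,1,0$. Also $\|v\|_\infty=O(\sqrt{\log n})$ w.h.p.

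We have $\mathbb P(s_1\ne y_1)\asymp e^{-\mu^2/2}/(1+\mu)=n^{-c+o(1)}$. So w.h.p. each of the four sets $I$ has size $n^{\xi+o(1)}$, and this size is within $\tilde O(\sqrt n)$ of its mean. Condition on labels and features with all these properties.

Chernoff's bound gives the degree estimate. It also shows that any two distinct nodes have at most $2np^2\le8d^2/n$ common neighbors. Thus $(P^2)_{ij}\le9/n$ for $i\ne j$, while $(P^2)_{ii}\le2/d$ and $P_{ij}\le2/d$. Hence $(P^3)_{ij}\le9/n+4/d^2\le10/n$. This proves part 1.

The edge $ij$ has probability $(d/n)(1+\lambda y_iy_j)$. So $U_i$ is a sum of independent terms of size $\tilde O(d^{-1/2})$, with

$$
\mathbb EU_i=\lambda\sqrt d\,\nu_vy_i+O\big(\lambda\sqrt{d/n}\,(\log n)^{1/4}\big)+\tilde O(d^{-1/2}),\qquad
\operatorname{Var}U_i=\chi^2+\tilde O(n^{-1/2}). \tag{19}
$$

The error in the mean is both $o(R)$ and $\tilde O(\sqrt d\Delta_0)$. Kolmogorov's bounds give

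$$
\mathbb P\big(\pm(U_i-\mathbb EU_i)>xR\big)=n^{-x^2+o(1)}
$$

for $x$ in any compact subset of $(0,\infty)$. A union bound yields $\max_{i\in I}|U_i-\mathbb EU_i|\le(\sqrt\xi+o(1))R$ w.h.p.

For the reverse bounds, fix $I'\subseteq I$ of size $\lceil|I|/\log^2n\rceil=n^{\xi+o(1)}$. For $i\in I'$, the centered contribution to $U_i$ of the edges inside $I'$ has variance $O(1/\log n)$. By Bernstein's inequality, w.h.p. it is $o(R)$ for all such $i$. The remaining parts of $U_i-\mathbb EU_i$ are independent over $i\in I'$, and have variance $\chi^2+o(1)$. They obey the same tail estimate. Hence w.h.p. they reach $(\sqrt\xi-o(1))R$ in each direction. ∎

### G.2 Proof of Lemma 2

Condition on the labels and features as in Appendix G.1. Fix a node $k$ and reveal its edges. With probability $1-O(n^{-2})$, for all $y',s'$, the fraction of its neighbors with $(y_i,s_i)=(y',s')$ is

$$
(1+\lambda y_ky')\,\mathbb P(y_*=y',s_*=s')+\tilde O(d^{-1/2}).
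$$

For a neighbor $i$, this conditioning fixes one term of $U_i$, of size $\tilde O(d^{-1/2})$. By (19) and Berry–Esseen, the conditional distribution function of $U_i$ is within $\tilde O(\sqrt d\Delta_0)$ of that of $N(\lambda\sqrt d\,\nu_vy_i,\chi^2)$.

Each unrevealed edge affects at most two of the $U_i$. Apply the read-two bound to the indicators $\mathbf 1\{s_i=s',U_i\le x\}$, where $i$ ranges over the neighbors of $k$. Take a union bound over $k$, $s'$ and a grid of values of $x$ with spacing $1/n$ in $[-n,n]$. Monotonicity in $x$ and the bounded Gaussian density extend the estimate to all $x$. They also let us replace $U$ by $V=U+\tilde O(d^{-1/2})$. We obtain, w.h.p. and uniformly,

$$
\big(P\mathbf 1\{s=s',V\le x\}\big)_k=\mathbb E\big[(1+\lambda y_ky_*)\mathbf 1\{s_*=s',V_*\le x\}\big]+\tilde O(\sqrt d\,\Delta_0). \tag{20}
$$

The conditional laws of $(s_*,V_*)$ given $y_*=1$ and given $y_*=-1$ are at total variation distance $O(\nu_{\rm sgn}+\lambda\sqrt d\,\nu_v)$. So the term containing $y_k$ in (20) is $O(\lambda\mu+\sqrt d\lambda^2\mu)$, which is $\tilde O(\sqrt d\Delta)$ by (4). This proves (5).

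We have $V=\tilde O(1)$, and $V_*$ has negligible tails outside an interval of length $\tilde O(1)$. Integrating (5) and (20) over $x$ therefore gives

$$
P\big(\mathbf 1\{s=\pm1\}V\big)=\pm\tfrac12\lambda\sqrt d\,\nu_v\nu_{\rm sgn}+\tilde O(\sqrt d\Delta),\qquad
PV=\lambda^2\sqrt d\,\nu_v\,y+\tilde O(\sqrt d\Delta_0).
$$

Divide the first identity by $P\mathbf 1\{s=\pm1\}=\frac12+\tilde O(d^{-1/2})$ and use $Pv=\bar v+V/\sqrt d$. This gives (6). The second identity, with $v=v^{\rm raw}$, gives (7). ∎

### G.3 Proof of Lemma 3

Suppose the input $Y$ of a layer has sign vector $\sigma$ and satisfies $|P_\pm Y-(b\pm a)|\le e'$. Since (8) is a convex combination, $|Y'-(b+ag^\tau)|\le e'$. Averaging gives

$$
|P_\pm Y'-(b'\pm a')|\le e'+\zeta a(1-\tau)\le e'+2\zeta(a-a'),
$$

where the last step uses $0\le a'\le a(1+\tau)/2$. This step can be repeated as long as the input has sign vector $\sigma$. The increments of the error telescope to at most $2\zeta a_0$. ∎

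### G.4 Proof of Lemma 4

Let $Y^0=Y$, and write $Y^j=W_jY^{j-1}$, where $W_j$ is the stochastic matrix of layer $j$. Let $S_j$ be the set of positive nodes of $Y^j$. Before normalization, layer $j$ gives weight $1$ to edges whose endpoints have equal signs, and weight $w_j=e^{-2t_j}\in(0,1]$ to the others. Every $Y^j$ is at least $-\beta$.

Put $\eta=e^{-4866}/18$ and $\varepsilon_1=\eta/3$. We prove by induction on $l$ that, until all nodes are positive,

$$
S_0\subseteq\dots\subseteq S_l\qquad\text{and}\qquad PY^j_+\ge\eta\alpha\ \text{ for all }j\le l. \tag{21}
$$

This holds for $l=0$. Assume it for $l$, and put $m=l+1$.

**Step 1: positive nodes stay positive.** At a node of $S_l$, the new feature has the sign of

$$
PY_+^l-w_mPY_-^l\ge\eta\alpha-\beta\delta>0 .
$$

So $S_l\subseteq S_m$. If $S_m$ contains all nodes, then $Y^m\ge0$, with strict inequality on $S_0$. All later features are then strictly positive, and the proof is complete. Assume from now on that $S_m$ misses a node.

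**Step 2: the total weight across signs is bounded.** Let $\beta_j=\|Y^j_-\|_\infty$. Fix $1\le j\le m$ and a node $i\notin S_j$, so that $i\notin S_{j-1}$. Let $\delta_i\le\delta$ be the fraction of its neighbors outside $S_{j-1}$. Then

$$
0\ge Y^j_i\ge\frac{w_j\eta\alpha-\delta_i\beta_{j-1}}{w_j(1-\delta_i)+\delta_i}.
$$

The numerator is non-positive, so $\delta_i>0$. Replacing the denominator by $\delta_i$ gives $Y_i^j\ge-\beta_{j-1}+w_j\eta\alpha/\delta$. Hence $\beta_j\le\beta_{j-1}-w_j\eta\alpha/\delta$. Summing over $j$,

$$
\sum_{j=1}^mw_j\le\frac{\beta\delta}{\eta\alpha}\le1. \tag{22}
$$

**Step 3: newly positive nodes cannot dilute the positive features.** For $j\le m$ and $i\in S_{j-1}$, at least a third of the neighbors of $i$ lie in $S_0\subseteq S_{j-1}$. Therefore

$$
W_j(i,\cdot)\le3P(i,\cdot),\qquad W_j(i,i')\ge P(i,i')\ \text{ for }i'\in S_{j-1},\qquad W_j(i,S_{j-1}^c)\le3w_j\delta. \tag{23}
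$$

It follows that

$$
Y_+^j\ge\mathbf 1_{S_{j-1}}\,W_jY_+^{j-1}-3w_j\beta\delta,\qquad\text{and}\qquad W_1Y^0_+\ge\alpha\ \text{ on }S_0. \tag{24}
$$

Fix a node $k$ and run a random walk backward through the layers. Draw $i_m$ from $P(k,\cdot)$, and draw $i_{j-1}$ from $W_j(i_j,\cdot)$. Let $E_j$ be the event that $i_{j'}\in S_{j'-1}$ for all $j\le j'\le m$, and let $E_{m+1}$ be the sure event. Iterating (24) and using (22),

$$
(PY_+^m)_k\ge\alpha\,\mathbb P(E_1)-3\beta\delta. \tag{25}
$$

Put $\pi_j=1-\mathbb P(E_j\mid E_{j+1})$. Given $E_{j+1}$, the node $i_j$ lies in $S_0$ with probability at least $1/3$. So $\pi_j\le2/3$.

For $j\le m-2$ there is a sharper bound. Given $E_{j+1}$, the event $E_j$ can fail in two ways.

- The node $i_j$ lies outside $S_j$. By (23), this has conditional probability at most $3w_{j+1}$.
- The node $i_j$ lies in $F_j=S_j\setminus S_{j-1}$. On $E_{j+1}$, each of the last three transitions is bounded entrywise by $3P$. Using the bound on $P^3$ and $\mathbb P(E_{j+3})\le9\,\mathbb P(E_{j+1})$,

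$$
\mathbb P(i_j\in F_j,\ E_{j+1})\le27\cdot\frac{10|F_j|}n\,\mathbb P(E_{j+3})\le\frac{2430|F_j|}n\,\mathbb P(E_{j+1}).
$$

The sets $F_j$ are disjoint. Together with (22), this gives $\sum_{j\le m-2}\pi_j\le2433$. Since $1-x\ge e^{-2x}$ on $[0,2/3]$,

$$
\mathbb P(E_1)=\prod_{j=1}^m(1-\pi_j)\ge\tfrac19e^{-4866}=2\eta .
$$

By (25), $PY_+^m\ge2\eta\alpha-3\beta\delta\ge\eta\alpha$. This proves (21) for $m=l+1$ and completes the induction. ∎
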